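# Minimax limits for minority-group incidence when race/ethnicity is missing not at random and areas have few cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trangucci, Chen and Zelner use census counts and a Poisson–logistic model to correct disease incidence for non-randomly missing race/ethnicity. They find that inference for a minority group stays sensitive to the prior when the group's size is the square root of the majority's. We determine how far any estimator can go past this barrier in the two-group version of their geographic model. We assume a balanced census, $n$ expected minority cases against at least order $n^2$ majority cases, $n^{o(1)}$ strata, and between a constant and $o(\log n)$ minority cases per area.

Suppose first that the minority's reporting log-odds have a known floor and the other parameters are bounded. For every arrangement of strata, the minimax error then equals an explicit finite product up to a factor $n^{o(1)}$, and closed-form weights attain it. With $o(\log n)$ strata no polynomial rate is possible. With $b\log n$ strata we bound the exponent by a ratio of elliptic integrals, and we construct strata that attain it when their effects on reporting are known.

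Suppose instead that the minority's area effects have a density within a factor $1\pm\zeta$ of a normal hierarchical prior, whose reporting log-odds have variance $\sigma_\eta^2$. With boundedly many minority cases per area, the error is at least $\exp\{-(2+o(1))(\log\log n)^2/\sigma_\eta^2\}$. Finely spaced strata attain this rate.

## 1. Introduction

Small racial and ethnic groups are the hardest to describe with incomplete surveillance data. Their unlabelled cases are pooled with many more unlabelled cases from the majority, whose random fluctuations can exceed the whole of the minority's contribution.

Trangucci, Chen and Zelner (2022), hereafter TCZ, quantify this difficulty in a model for race/ethnicity that is not missing at random. Their simplest model is identified by regressing unlabelled counts on census counts. In their Section 2.1.3 the minority population grows like the square root of the majority population, and the influence of the prior on an approximate posterior never disappears. They go on to add age-sex effects, area-specific parameters and a normal hierarchical prior, and they propose finer spatial resolution as future work.

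These additions pull in opposite directions. Age-sex effects on reporting supply information that does not pass through the unlabelled pool. A group that is nearly always labelled shows almost no reporting gradient across strata, whereas a poorly labelled group shows a steep one. Area-specific parameters blur this signal, since at fine resolution we see only a mixture of gradients.

We find the outcome of this trade-off when areas contain few minority cases. The square-root barrier can be passed at a polynomial rate. This requires a number of strata that grows at least logarithmically, and the rate is always slower than $n^{-1/2}$. A floor on the reporting probabilities makes such a rate possible, but approximate normality of the area effects does not.

### 1.1. Alternative approaches

The regression on census counts goes back to Goodman (1953). The use of a logistic reporting curve to recover unseen counts underlies the Poisson-logit model, whose identification is examined by Papadopoulos and Santos Silva (2008). Link (2003) shows that heterogeneous detection can destroy identification in capture–recapture studies. Davezies, D'Haultfœuille and Laage (2021) use polynomial approximation to bound average effects in fixed-effects logit models. In contrast to those last two settings, our lower bounds hold even when the incidence of every area is identified.

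The closest general theory is that of Polyanskiy and Wu (2019), which extends Donoho and Liu (1991). They characterize minimax risks for averages of latent parameters through a modulus of continuity. They evaluate it by complex analysis for population recovery and species problems. That theory leaves the modulus to be computed in each model. We know of no minimax analysis of the TCZ model, in which the design, the unlabelled pool and the area-level nuisance parameters all enter.

Several of our tools are borrowed:

- Priors with matching moments come from Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016).
- Power laws for extrapolating analytic functions from a continuum of noisy values are known (Trefethen, 2020; Grabovsky and Hovsepyan, 2021). Theorem 2.3(c) is a discrete version of such a law.
- Our weights are residues of Chebyshev–Markov rational functions (Borwein and Erdélyi, 1995).
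- Our choices of strata adapt Fekete points and the equilibrium measure of Zolotarev's problem (Saff and Totik, 1997).

What we add is a formula for the minimax error under every design, the exact trade-off between the number of strata and the exponent, and the rate under nearly normal area effects.

### 1.2. Paper roadmap

Section 2 gives the model, the estimator and three theorems. Section 3 evaluates the exponents, and Section 4 discusses what the theorems leave open. The longer proofs are in the appendices.

## 2. Methods

There are strata $i\le I$, areas $g\le G$, a minority group $j=1$ and a majority group $j=2$. We observe labelled counts $X_{igj}$ and unlabelled counts $M_{ig}$. In the geographic model of TCZ (their Section 2.3), with covariates common to all areas as in their application, these counts are independent and

$$
\begin{aligned}
X_{igj}&\sim \mathrm{Poisson}\big(p_{igj}\lambda_{gj}e^{z_i^T\beta_g}E_{igj}\big),\\
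M_{ig}&\sim \mathrm{Poisson}\Big(e^{z_i^T\beta_g}\textstyle\sum_j(1-p_{igj})\lambda_{gj}E_{igj}\Big),\\
p_{igj}&=\operatorname{logit}^{-1}(z_i^T\gamma_g+\eta_{gj}).
\end{aligned}\tag{1}
$$

We take $E_{igj}$ to be the census count multiplied by a known reference rate. It is thus measured in expected cases and may be less than one. Put

$$n=\sum_{i,g}E_{ig1},\qquad N=\sum_{i,g}E_{ig2},\qquad \nu=n/G.$$

The estimand is the modeled incidence of the minority,

$$\mathbb I_1=\sum_g W_g\lambda_{g1},\qquad W_g=\frac1n\sum_iE_{ig1}e^{z_i^T\beta_g}.$$

We let $n\to\infty$ under the following conditions, which are in force throughout.

- **(D.a)** Uniformly in $i$ and $g$, $E_{ig1}\asymp n/(GI)$ and $E_{ig2}\asymp N/(GI)$. Also $N\ge n^{1+c_0}$ for a fixed $c_0>0$.
- **(D.b)** The $z_i$ have fixed dimension, are uniformly bounded and sum to zero. Also $I=n^{o(1)}$.
- **(D.c)** The number $\nu$ is bounded away from zero, and $\nu=o(\log n)$.
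- **(D.d)** The parameters $\beta_g$, $\gamma_g$ and $(\log\lambda_{g2},\eta_{g2})$ range freely over three fixed, known compact sets. The set for $\gamma_g$ is $\Gamma$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Under (D.a) we have $\sum_{i,g}E_{ig1}^2/E_{ig2}\asymp n^2/N$. This is the quantity that stays bounded in the sensitivity analysis of TCZ, so we call $N\ge cn^2$ the *square-root regime*.

### 2.1. Estimating incidence when reporting has a known floor

Here and in Section 2.2 we add one condition on the minority.

- **(F)** For every $g$, $\lambda_{g1}\in[\lambda_-,\lambda_+]$ and $\eta_{g1}\ge\eta_0$. The bounds $0<\lambda_-<\lambda_+$ are fixed, and $\eta_0$ is known and stays bounded.

Let $R_n$ be the minimax value of $\mathbb E|\hat{\mathbb I}_1-\mathbb I_1|$ over the parameters allowed by (D.d) and (F). The *floor* of stratum $i$ is

$$q_i=q_i(\gamma)=\operatorname{logit}^{-1}(z_i^T\gamma+\eta_0).$$

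All floors lie in a fixed compact subinterval of $(0,1)$.

#### 2.1.1. Model intuition

Write $t_i=(1-q_i)/q_i$ and $a=e^{\eta_0-\eta_{g1}}\in(0,1]$. Then $p_{ig1}=1/(1+at_i)$, and the standardized labelled count has mean $x_i=\lambda_{g1}/(1+at_i)$. Given $\beta_g$ and $\gamma_g$, two strata with different floors identify the rate:

$$\lambda_{g1}=\frac{t_2-t_1}{t_2/x_1-t_1/x_2}.$$

This ratio cannot be estimated well from a handful of cases. We look instead for weights with $\sum_iw_i/(1+at_i)\approx1$ for every $a\in(0,1]$. Weighted counts can then be added across areas without learning any area's value of $a$.

#### 2.1.2. The estimator

Put $y_i=\sqrt{q_i}$. For a nonempty set $S$ of strata with distinct floors, define

$$B(y)=\prod_{i\in S}\frac{y-y_i}{y+y_i},\qquad B_i=\prod_{k\in S\setminus\{i\}}\frac{y_i-y_k}{y_i+y_k},\qquad T(y)=\frac{B(y)+1/B(y)}2 .$$

The weights are zero outside $S$, and

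$$w_i=\frac{2}{(1-q_i)\,B_i\,T(1)},\qquad i\in S.\tag{2}$$

**Lemma 2.1.** *The weights satisfy $|w_i|\le 4B(1)/\{(1-q_i)|B_i|\}$, and*

$$\Big|1-\sum_iw_i\operatorname{logit}^{-1}(z_i^T\gamma+\eta)\Big|\le\begin{cases}2B(1),&\eta\ge\eta_0,\\ 1,&\eta<\eta_0.\end{cases}$$

*Proof.* The first claim holds because $1/T(1)\le2B(1)$. Partial fractions give

$$\frac1{B(y)}=1+\sum_{i\in S}\frac{2y_i}{B_i\,(y-y_i)}.\tag{3}$$

Since $B(y)=1/B(-y)$, it follows that $T(y)=1+\sum_{S}2q_i/\{B_i(y^2-q_i)\}$. Hence

$$1-\frac{T(y)}{T(1)}=\sum_{i\in S}w_i\,\frac{q_i(y^2-1)}{y^2-q_i}.$$

Take $a=e^{\eta_0-\eta}$ and $y^2=a/(a-1)$. The last fraction then equals $1/(1+at_i)$, so the error to be bounded is $|T(y)|/T(1)$.

If $a<1$, then $y$ is imaginary, $|B(y)|=1$ and $|T(y)|\le1$. The case $a=1$ follows by continuity. If $a>1$, take $y>1$. Then $B(1)<B(y)<1$, so $1<T(y)<T(1)$. ∎

Adding strata to $S$ lowers the bias $B(1)$ but makes the denominators $B_i$ smaller. We balance the two by choosing $S$ to maximize

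$$n^{|S|/2}\prod_{\{i,k\}\subset S}\frac{|y_i-y_k|}{y_i+y_k},\tag{4}$$

with ties broken by a fixed rule. The maximizer is nonempty and has distinct floors. Neither deleting nor adding a stratum increases (4), so

$$|B_i|\ge n^{-1/2}\quad(i\in S),\qquad |B(y_k)|\le n^{-1/2}\quad(1\le k\le I).\tag{5}$$

For this $S$, set

$$\Omega_n(\mathbf q)=B(1)=\prod_{i\in S}\frac{1-\sqrt{q_i}}{1+\sqrt{q_i}},\qquad \Omega_n^*=\sup_{\gamma\in\Gamma}\Omega_n(\mathbf q(\gamma)).$$

The estimator has two steps.

1. In each area, fit the majority's parameters as if every unlabelled case belonged to the majority. That is, choose $(\hat\lambda_{g2},\hat\eta_{g2},\hat\beta_g,\hat\gamma_g)$ in the sets of (D.d) to minimize
$$\max_i\max\big\{|X_{ig2}/E_{ig2}-v_i|,\ |M_{ig}/E_{ig2}-u_i|\big\},\tag{6}$$
where $v_i=\lambda_{g2}e^{z_i^T\beta_g}p_{ig2}$ and $u_i=\lambda_{g2}e^{z_i^T\beta_g}(1-p_{ig2})$.
2. Compute $\hat W_g$ from $\hat\beta_g$ and the weights from $\hat\gamma_g$, and report
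$$\hat{\mathbb I}_1=\sum_g\hat W_g\sum_iw_i(\hat\gamma_g)\frac{X_{ig1}}{E_{ig1}e^{z_i^T\hat\beta_g}}.\tag{7}$$

#### 2.1.3. Minimax properties of the model

**Theorem 2.2.** *Assume (D.a)–(D.d) and (F).*

*(a) The minimax error satisfies $R_n\ge n^{-o(1)}\min\{\Omega_n^*,\sqrt N/n\}$.*

*(b) In the square-root regime, the estimator (7) has error at most $CI^2\Omega_n^*$. Hence $R_n=n^{o(1)}\Omega_n^*$.*

*(c) Suppose that $\beta_g$ and $\gamma_g$ are known, meaning that their sets in (D.d) are single points. Suppose also that the angle between $(E_{ig1})_i$ and $(E_{ig2})_i$ is bounded away from zero, uniformly in $g$. Then $R_n=n^{o(1)}\min\{\Omega_n^*,\sqrt N/n\}$, with no further restriction on $N$.*

The proof is in Appendix C. The term $\sqrt N/n$ is the accuracy of regression on census counts. Part (c) says that no combination of the two sources of information has a better exponent than the better source alone. In the proof of (a), the area effects are drawn independently from one distribution, so the lower bound does not rely on confounding with the census.

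### 2.2. Dependence on the number and placement of strata

Let $F(\phi\mid m)=\int_0^\phi(1-m\sin^2x)^{-1/2}dx$. For $0<q<q_+<1$ and $m=q/q_+$, define

$$\alpha(q,q_+)=\frac{F(\arcsin\sqrt{q_+}\mid m)}{F(\pi/2\mid m)},\qquad \kappa(q,q_+)=\frac{F(\pi/2\mid 1-m)}{2\pi F(\pi/2\mid m)}.$$

Then $0<\alpha<1$, and $\kappa$ decreases continuously to zero as $q$ increases to $q_+$.

**Theorem 2.3.** *Fix $0<q_-<q_+<1$.*

*(a) If every floor is at most $q_+$, then $\Omega_n(\mathbf q)\ge e^{-CI}$.*

*(b) Fix $b\in(0,\infty]$, and let $q_*$ be the smallest $q\in[q_-,q_+)$ with $\kappa(q,q_+)\le b$. Every design with $I\le b\log n$ and all floors in $[q_-,q_+]$ has*

$$\Omega_n(\mathbf q)\ge(\log n)^{-C}\,n^{-\alpha(q_*,q_+)/2}.$$

*One such design has $\Omega_n(\mathbf q)\le Cn^{-\alpha(q_*,q_+)/2}$.*

*(c) If every point of $[q_-,q_+]$ is within $o(1/\log n)$ of a floor, then $\Omega_n(\mathbf q)\le n^{-\alpha(q_-,q_+)/2+o(1)}$. Other floors may lie outside $[q_-,q_+]$.*

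The proof is in Appendix D. Together with Theorem 2.2, it gives the following picture in the square-root regime.

*Few strata.* If $I=o(\log n)$, then $R_n=n^{-o(1)}$. In particular, no fixed list of age-sex strata supports a polynomial rate, although two strata suffice for the identification in Section 2.1.1.

*Logarithmically many strata.* With $I\le b\log n$ and floors in $[q_-,q_+]$, the exponent is at most $\alpha(q_*,q_+)/2$. The design in (b) attains it in model (1) when $\gamma$ is known. To see this, take $\Gamma=\{1\}$, let $\eta_0$ be the mean of the $\operatorname{logit}q_i$, and set $z_i=\operatorname{logit}q_i-\eta_0$. When strata are scarce, this design leaves the range $[q_-,q_*)$ unused. Strata beyond $\kappa(q_-,q_+)\log n$ do not improve the best exponent.

*Many strata.* Let the $z_i$ be equally spaced in $[-1,1]$ with $I/\log n\to\infty$. Let $\eta_0$ be fixed and $\Gamma=[\gamma_0,\gamma_1]\subset(0,\infty)$. With every parameter unknown and area-specific,

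$$R_n=n^{-\alpha(q_-,q_+)/2+o(1)},\qquad q_\pm=\operatorname{logit}^{-1}(\eta_0\pm\gamma_0).$$

### 2.3. Hierarchical priors and prior sensitivity

TCZ use a normal prior for the area effects and impose no floor. We now drop (F) and suppose that such a prior is nearly correct.

Let $\pi_0$ be a fixed, known density under which $\log\lambda_{g1}$ and $\eta_{g1}$ are independent nondegenerate normal variables, the latter with variance $\sigma_\eta^2$. Fix $\zeta\in(0,1)$. The pairs $(\lambda_{g1},\eta_{g1})$ are drawn independently from an unknown density $\pi$ with $|\pi-\pi_0|\le\zeta\pi_0$. Let $R_n^\zeta$ be the minimax value of $\mathbb E|\hat{\mathbb I}_1-\mathbb I_1|$ over such $\pi$ and over the parameters in (D.d). The expectation now includes the draw of the area effects.

**Theorem 2.4.** *Assume (D.a)–(D.d), $N\ge cn^2$ and $\nu=O(1)$. Then*

$$R_n^\zeta\ge\exp\Big\{-(2+o(1))\frac{(\log\log n)^2}{\sigma_\eta^2}\Big\}.$$

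*Equality holds if there is a fixed nondegenerate interval in which, for every $\gamma\in\Gamma$, the values $z_i^T\gamma$ leave no gap longer than $C/\log n$.*

The proof is in Appendix E. Knowing the density of the area effects to within one percent everywhere is therefore not enough for a polynomial rate.

## 3. Numerical illustration

In the simulation study of TCZ, the mean age effects on the reporting log-odds run from $-0.3$ to $0.8$. This is an odds ratio of about three. The table evaluates our formulas for floors with that odds ratio.

| $q_-$ | $q_+$ | $\alpha$ | Best rate | $\kappa$ | $1/(2-\alpha)$ |
|---|---|---|---|---|---|
| 0.10 | 0.25 | 0.30 | $n^{-0.15}$ | 0.17 | 0.59 |
| 0.25 | 0.50 | 0.45 | $n^{-0.22}$ | 0.16 | 0.64 |
| 0.50 | 0.75 | 0.58 | $n^{-0.29}$ | 0.14 | 0.71 |
| 0.75 | 0.90 | 0.69 | $n^{-0.34}$ | 0.11 | 0.76 |

In the third row, every minority case is labelled with probability at least one half. Even so, $n$ cases are asymptotically worth only about $n^{0.58}$ fully labelled ones.

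The last column locates the crossover in Theorem 2.2(c). When $\Omega_n^*=n^{-\alpha/2+o(1)}$, regression on census counts improves the exponent only once $n$ exceeds $N^{1/(2-\alpha)}$.

## 4. Discussion

### 4.1. Limitations

Condition (D.c) describes fine spatial resolution. It does not describe the 13 large areas in the Wayne County analysis, and our theorems do not contradict the findings of that analysis. We do not treat $\nu$ of order $\log n$ or larger. Outside the square-root regime, our upper bound needs known $\beta_g$ and $\gamma_g$.

The results are asymptotic, and the factors $n^{o(1)}$ may matter in practice. With $o(\log n)$ strata we exclude polynomial rates but do not find the exact slower rate. The values of $\kappa$ in the table are small, so we expect the exponent $\alpha$ to matter more than the number of strata at realistic sample sizes.

The estimator relies on the logistic link and on the absence of race-by-stratum interactions. The lower bounds remain valid in any larger model.

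### 4.2. Conclusion

When areas contain few minority cases, the covariate model of TCZ can pass the square-root barrier of their simplest model. Theorems 2.2 and 2.3 determine how far under a reporting floor. Theorem 2.4 shows that an approximately correct normal prior cannot take the place of that floor.

#### 4.2.1. Extensions and future work

Two questions remain: the exponent when $\nu$ is proportional to $\log n$, and the gain from spatial smoothness of the area effects.

## Appendix A. Risk of the estimator

**Lemma A.1.** *Let $\gamma\mapsto w(\gamma)$ be measurable with $\sum_i|w_i(\gamma)|\le\bar w$, and let*

$$r(\eta)=\sup_{\gamma\in\Gamma}\Big|1-\sum_iw_i(\gamma)\operatorname{logit}^{-1}(z_i^T\gamma+\eta)\Big|.$$

*Suppose that $N\ge cn^2$, or that $\beta_g$ and $\gamma_g$ are known. Then for all $\lambda_{g1}>0$ and $\eta_{g1}\in\mathbb R$, the estimator (7) satisfies*

$$\mathbb E|\hat{\mathbb I}_1-\mathbb I_1|\le\frac CG\sum_g(1+\lambda_{g1})^2\big\{r(\eta_{g1})+\bar w\,I\,n^{-1/2}\big\}.$$

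*Proof.* Suppose that $N\ge cn^2$, and let $\delta_g$ be the value of (6) at the true parameters. Recall that $G\le Cn$. Each of the $2I$ ratios in (6) has variance at most $C(1+\lambda_{g1})GI/N\le C(1+\lambda_{g1})I/n$. Its bias is at most $C\lambda_{g1}n/N\le C\lambda_{g1}/n$. Bounding the maximum by the Euclidean norm gives

$$\mathbb E\delta_g\le C(1+\lambda_{g1})In^{-1/2}.$$

The fitted $u_i$ and $v_i$ are within $2\delta_g$ of the true ones, and all lie in a fixed compact subset of $(0,\infty)$. Moreover,

$$\log(u_i+v_i)=\log\lambda_{g2}+z_i^T\beta_g,\qquad \log(v_i/u_i)=\eta_{g2}+z_i^T\gamma_g.$$

Subtracting averages over $i$ removes the intercepts, because $\sum_iz_i=0$. Therefore

$$\max_i\big\{|z_i^T(\hat\beta_g-\beta_g)|+|z_i^T(\hat\gamma_g-\gamma_g)|\big\}\le C\delta_g.$$

If the coefficients are known, this holds with $\delta_g=0$.

Now condition on all $X_{ig2}$ and $M_{ig}$, which are independent of the $X_{ig1}$. The area terms in (7) are conditionally independent. We have $W_g,\hat W_g\asymp1/G$, and the logistic function is Lipschitz. So the conditional mean of term $g$ differs from $W_g\lambda_{g1}$ by at most $CG^{-1}\lambda_{g1}\{r(\eta_{g1})+\bar w\delta_g\}$. Its conditional variance is at most $C\lambda_{g1}\bar w^2I/(Gn)$.

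Add the biases to the square root of the summed variances, and take expectations. ∎

## Appendix B. Lemmas for the lower bounds

Give $\beta_g$, $\gamma_g$, $\lambda_{g2}$ and $\eta_{g2}$ known values that are common to all areas. The counts $X_{ig2}$ then carry no information. Describe the minority in an area by $(\lambda,a)$, as in Section 2.1.1.

The vector $Y=(X_{ig1},M_{ig})_{i\le I}$ has independent Poisson coordinates with mean $\mu^0+\lambda\xi(a)$, where

$$\mu^0=(0,f_i)_{i\le I},\qquad \xi(a)=\Big(\frac{e_i}{1+at_i},\ e_i-\frac{e_i}{1+at_i}\Big)_{i\le I}.$$

Here $e_i=E_{ig1}e^{z_i^T\beta_g}\asymp\nu/I$, and $f_i\asymp N/(GI)$ is the mean number of unlabelled majority cases. We suppress the index $g$, as all bounds are uniform in it.

Fix a compact rectangle $\mathcal R\subset(0,\infty)^2$ with nonempty interior. Let $\mu^*$ be the coordinatewise minimum of $\mu^0+\lambda\xi(a)$ over $\mathcal R$. For a complex vector $d$, put $|d|_*^2=\sum_l|d_l|^2/\mu_l^*$. Then

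$$|\mu^0-\mu^*|_*^2\le C\nu,\qquad |\xi(a)|_*^2\le C\nu,\qquad |\xi(\infty)|_*^2\le C\nu n/N.\tag{8}$$

The middle bound holds for every complex $a$ with $\min_i|1+at_i|\ge c$, and $\xi(\infty)=(0,e_i)_{i\le I}$.

Let $\mathcal L(\mu)=\prod_l(\mu_l/\mu_l^*)^{Y_l}e^{\mu_l^*-\mu_l}$ be the likelihood ratio, and let $\|\cdot\|$ be the $L^2$ norm under mean $\mu^*$. The Poisson generating function gives, for complex $\mu$,

$$\|\mathcal L(\mu)\|^2=\exp|\mu-\mu^*|_*^2.\tag{9}$$

For any complex vector $\xi$, expand $\mathcal L(\mu^0+\lambda\xi)=\sum_{k\ge0}A_k(\xi)\lambda^k$. The coefficient $A_1(\xi)$ is linear in $\xi$. Cauchy's estimate on the circle $|\lambda|=\sqrt k/|\xi|_*$, together with (8) and (9), gives

$$\|A_k(\xi)\|\le e^{C\nu}\big(e\,|\xi|_*/\sqrt k\big)^k,\qquad k\ge1.\tag{10}$$

**Lemma B.1.** *Let $\pi_0(\lambda,a)$ be a fixed density, bounded away from zero on $\mathcal R$, with $\int\lambda^2\pi_0<\infty$. Let $\chi$ satisfy $|\chi|\le\pi_0$ and $\int\chi=0$, and put*

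$$\Delta_g=\iint\mathcal L(\mu^0+\lambda\xi(a))\,\chi(\lambda,a)\,d\lambda\,da.$$

*There is a constant $C_1$ with the following property. If $e^{C_1\nu}\sum_g\|\Delta_g\|^2\to0$, then for large $n$ every estimator has*

$$\mathbb E|\hat{\mathbb I}_1-\mathbb I_1|\ge c\Big|\int\lambda\chi\Big|-CG^{-1/2}$$

*under independent draws from at least one of the densities $\pi_0\pm\chi$.*

*Proof.* On $\mathcal R$, each coordinate of the mean exceeds that of $\mu^*$ by between $0$ and $C\nu/I$. Hence $\mathcal L\ge e^{-C\nu}$ there, and $\bar{\mathcal L}=\int\mathcal L\,\pi_0\ge ce^{-C\nu}$.

The two marginal likelihood ratios for area $g$ are $\bar{\mathcal L}\pm\Delta_g$. Their squared Hellinger distance is at most $2\,\mathbb E_{\mu^*}(\Delta_g^2/\bar{\mathcal L})\le Ce^{C\nu}\|\Delta_g\|^2$. Squared Hellinger distance is subadditive over independent areas. So the total variation distance between the two joint laws tends to zero.

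Let $\bar{\mathbb I}_\pm$ be the two prior means of $\mathbb I_1$. They differ by $2(\sum_gW_g)\int\lambda\chi$, and

$$\mathbb E_+|\hat{\mathbb I}_1-\bar{\mathbb I}_+|+\mathbb E_-|\hat{\mathbb I}_1-\bar{\mathbb I}_-|\ge(1-o(1))\,|\bar{\mathbb I}_+-\bar{\mathbb I}_-|.$$

Under either prior, $\mathbb I_1$ has standard deviation at most $CG^{-1/2}$. ∎

**Lemma B.2.** *Let $a_1<a_2$, and let $B$ be a finite product of factors $(y-x)/(y+x)$ with $x>0$. Using the principal square root, put*

$$y(\omega)=\sqrt{\frac{\omega-a_1}{\omega-a_2}},\qquad H(\omega)=\frac{y(\omega)-1}{y(\omega)+1}\,B(y(\omega)).$$

*There is a real function $h$ on $[a_1,a_2]$ with $|h|\le1$ such that*

$$\int_{a_1}^{a_2}\frac{h(a)}{\omega-a}\,da=H(\omega)\quad(\omega\notin[a_1,a_2]),\qquad \int_{a_1}^{a_2}h=\frac{(a_2-a_1)B(1)}4.$$

*Proof.* The map $y$ sends the complement of $[a_1,a_2]$ into the right half-plane. So $H$ is analytic there, with $|H|\le1$ and $H(\bar\omega)=\overline{H(\omega)}$. It has limits from both sides of $(a_1,a_2)$, and $\omega H(\omega)\to(a_2-a_1)B(1)/4$ at infinity.

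Collapsing the contour in Cauchy's formula onto the interval gives the representation, with $h(a)=-\pi^{-1}\operatorname{Im}H(a+\mathrm i0)$. Multiplying by $\omega$ and letting $\omega\to\infty$ gives $\int h$. ∎

## Appendix C. Proof of Theorem 2.2

*Part (a).* Fix a small $\varepsilon>0$. Choose $\gamma$ with $\Omega=\Omega_n(\mathbf q(\gamma))\ge\Omega_n^*/2$. Let $\pi_0$ be uniform on $[\lambda_-,\lambda_+]\times(0,1]$. We perturb it by a product $\psi(\lambda)h(a)$. The factor $\psi$ removes the information in the nonlinear terms of the likelihood, and $h$ makes the linear term small.

Let $d=\lceil\varepsilon\log n\rceil$, and let $P_k$ be the orthonormal Legendre polynomials on $[\lambda_-,\lambda_+]$. The function $\psi_0=\sum_{k\le d}P_k'(0)P_k$ satisfies $\int\psi_0P=P'(0)$ for every polynomial $P$ of degree at most $d$. On any fixed disc we have $|P_k|\le C^{k+1}$, so $\|\psi_0\|_\infty\le e^{Cd}$. Thus $\psi=\psi_0/\|\psi_0\|_\infty$ satisfies

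$$\int\lambda^k\psi=0\quad(k=0,2,3,\dots,d),\qquad e^{-Cd}\le m_1:=\int\lambda\psi\le C.$$

Apply Lemma B.2 on $[0,1]$ to the product $B$ selected by (4). Since $y(-1/t_i)=y_i$, (5) gives

$$\int h=\frac\Omega4,\qquad \Big|\int\frac{h(a)}{1+at_i}\,da\Big|=\frac{|H(-1/t_i)|}{t_i}\le Cn^{-1/2}\quad(1\le i\le I).$$

Hence $\bar\xi=\int\xi(a)h(a)\,da$ has $|\bar\xi|_*^2\le C\nu\,(n^{-1}+\Omega^2n/N)$.

Take $\chi=s\,\psi(\lambda)h(a)$ with $s=n^{-\varepsilon}\min\{1,\sqrt N/(n\Omega)\}$. Then $\int\chi=0$, and $|\chi|\le\pi_0$ for large $n$. In the expansion of $\Delta_g$, only $A_1$ and the terms of degree above $d$ survive. By the linearity of $A_1$, (8) and (10),

$$\|\Delta_g\|\le Cs\,e^{C\nu}\Big\{|\bar\xi|_*+\sum_{k>d}(C\nu/k)^{k/2}\Big\}.$$

Because $\nu/d\to0$, the sum is eventually smaller than any fixed negative power of $n$. Using $G\nu=n$, we obtain

$$e^{C_1\nu}\sum_g\|\Delta_g\|^2\le Ce^{C\nu}s^2\,(1+\Omega^2n^2/N)\le Ce^{C\nu}n^{-2\varepsilon}\to0.$$

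Both priors satisfy (F), and $\int\lambda\chi=s\,m_1\Omega/4$. Lemma B.1 gives

$$R_n\ge c\,n^{-C\varepsilon}\min\{\Omega_n^*,\sqrt N/n\}-CG^{-1/2},$$

where the constant in the exponent does not depend on $\varepsilon$.

The minimum is at least $n^{-1/2+c}$, by (D.a) and by Theorem 2.3(b) with $b=\infty$, whose proof is independent of this one. On the other hand, $G^{-1/2}=n^{-1/2+o(1)}$. So the subtracted term is negligible for small $\varepsilon$. As $\varepsilon$ was arbitrary, (a) follows.

*Part (b).* By Lemma 2.1 and (5), we have $r(\eta)\le2\Omega_n^*$ for $\eta\ge\eta_0$, and we may take $\bar w=CI\sqrt n\,\Omega_n^*$. Lemma A.1 gives the bound $CI^2\Omega_n^*$. It matches (a) because $\sqrt N/n\ge c$ and $I=n^{o(1)}$.

*Part (c).* Lemma A.1 again gives the bound $CI^2\Omega_n^*$. For the other bound, note that $(X_{ig1}+X_{ig2}+M_{ig})e^{-z_i^T\beta_g}$ has mean $\lambda_{g1}E_{ig1}+\lambda_{g2}E_{ig2}$ and variance at most $CN/(GI)$.

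Regress these totals on the two census columns within each area, as TCZ do for unlabelled counts. By the angle condition, the residual of the minority column on the majority column has squared length at least $cI\{n/(GI)\}^2$. The resulting unbiased estimator of $\lambda_{g1}$ therefore has variance at most $CNG/n^2$. Its sum over areas with weights $W_g$ has variance at most $CN/n^2$. Use whichever estimator has the smaller bound. ∎

## Appendix D. Proof of Theorem 2.3

Part (a) holds because $\Omega_n$ has at most $I$ factors, each at least $(1-\sqrt{q_+})/(1+\sqrt{q_+})$.

### D.1. Two explicit potentials

Let $\mathcal G(y,x)=\log|(y+x)/(y-x)|$, which is symmetric for positive arguments. For a measure $\mu$, write $U^\mu(y)=\int\mathcal G(y,x)\,d\mu(x)$, and let $|\mu|$ be its mass.

Fix $0<q<q_+$ and put $m=q/q_+$. On $\mathcal Y=[\sqrt q,\sqrt{q_+}]$ define

$$d\tau=\frac{\sqrt{q_+}\,dx}{\pi F(\pi/2\mid m)\sqrt{(x^2-q)(q_+-x^2)}},\qquad d\rho=\frac{2c_q}{\pi(1-x^2)}\sqrt{\frac{x^2-q}{q_+-x^2}}\,dx,$$

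where $c_q=\sqrt{(1-q_+)/(1-q)}$. Both densities are in $L^{3/2}$, so both potentials are continuous. They vanish on the imaginary axis and at infinity.

**Lemma D.1.** *Write $\alpha=\alpha(q,q_+)$ and $\kappa=\kappa(q,q_+)$.*

*(i) We have $U^\tau=1$ on $\mathcal Y$, $U^\tau(1)=\alpha$ and $|\tau|=2\kappa$.*

*(ii) There is $\theta\ge0$ such that $\mathcal G(y,1)\le\theta+U^\rho(y)$ for $0<y\le\sqrt{q_+}$, and $\theta|\tau|+|\rho|=\alpha$.*

*Proof.* We use two elementary Cauchy integrals, valid for $v\notin[q,q_+]$:

$$\frac1\pi\int_q^{q_+}\frac{ds}{(v-s)\sqrt{(s-q)(q_+-s)}}=\frac1{\sqrt{(v-q)(v-q_+)}},$$

$$1+\frac1\pi\int_q^{q_+}\sqrt{\frac{s-q}{q_+-s}}\,\frac{ds}{v-s}=\sqrt{\frac{v-q}{v-q_+}}.$$

The square roots on the right are analytic off $[q,q_+]$ and positive for $v>q_+$. In the right half-plane off $\mathcal Y$, the potential $U^\mu$ is locally the real part of an analytic function with derivative $-\int2x(y^2-x^2)^{-1}d\mu(x)$.

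(i) By the first integral, this derivative for $\tau$ is

$$-\frac{\sqrt{q_+}}{F(\pi/2\mid m)\sqrt{(y^2-q)(y^2-q_+)}}.$$

Its boundary values inside $\mathcal Y$ are imaginary, so $U^\tau$ is constant on $\mathcal Y$. Integrating from infinity with the substitution $y=\sqrt{q_+}/\sin\phi$ gives

$$U^\tau(y)=\frac{F(\arcsin(\sqrt{q_+}/y)\mid m)}{F(\pi/2\mid m)},\qquad y\ge\sqrt{q_+}.$$

This proves the first two claims. The substitution $x^2=q_+-(q_+-q)\sin^2\phi$ gives $|\tau|=2\kappa$.

(ii) Multiply the second integral by $c_q/(v-1)$ and take partial fractions. With $v=y^2$, the derivative associated with $\mathcal G(y,1)-U^\rho(y)$ becomes

$$\frac{2c_q}{1-y^2}\sqrt{\frac{y^2-q}{y^2-q_+}}.$$

This is positive on $(0,\sqrt q)$ and has imaginary boundary values inside $\mathcal Y$. So $\mathcal G(y,1)-U^\rho(y)$ increases from $0$ to some value $\theta$ on $[0,\sqrt q]$, and it equals $\theta$ on $\mathcal Y$. Integrate this last equality against $\tau$. Symmetry of $\mathcal G$ and (i) give $\alpha-|\rho|=\theta|\tau|$. ∎

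### D.2. Proof of part (b)

Use Lemma D.1 with $q=q_*$, and put $\ell=\frac12\log n$.

*Lower bound.* Each factor of $|B_i|$ is at most a constant smaller than one, so (5) gives $|S|\le C\log n$. For $y\in(0,1)$, (3) and (5) give

$$\frac1{|B(y)|}\le3\sqrt n\sum_{i\in S}|y-y_i|^{-1}\le3\sqrt n\Big(\sum_{i\in S}|y-y_i|^{-1/4}\Big)^4.$$

For $\mu\in\{\tau,\rho\}$, the integrals $\int|y-y_i|^{-1/4}d\mu(y)$ are bounded uniformly in $y_i$. Jensen's inequality therefore yields

$$\sum_{i\in S}U^\mu(y_i)=\int\log\frac1{|B|}\,d\mu\le|\mu|\,\ell+C\log\log n.\tag{11}$$

We claim that $|S|\le|\tau|\ell+C\log\log n$. If $q_*>q_-$, then $|\tau|=2b$, and the claim follows from $|S|\le I\le b\log n$. If $q_*=q_-$, then every $U^\tau(y_i)$ equals one, and the claim is (11) for $\tau$.

Lemma D.1(ii) and (11) for $\rho$ now give

$$\log\frac1{\Omega_n}=\sum_{i\in S}\mathcal G(y_i,1)\le\theta|S|+\sum_{i\in S}U^\rho(y_i)\le\alpha\ell+C\log\log n.$$

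*Construction.* Take $I=\lfloor|\tau|\ell\rfloor$, which is at most $b\log n$. Let $y_i$ be the $i/I$ quantile of $\tau/|\tau|$. The function $\mathcal G(y_i,\cdot)$ increases to the left of $y_i$ and decreases to the right. Compare each $y_k$ with the adjacent quantile cell on the side facing $y_i$. This gives

$$\sum_{k\ne i}\mathcal G(y_i,y_k)<\frac I{|\tau|}U^\tau(y_i)\le\ell.$$

So adding a stratum to any subset increases (4), and $S$ contains every stratum. Since $\mathcal G(1,\cdot)$ is increasing on $(0,1)$,

$$\log\frac1{\Omega_n}=\sum_i\mathcal G(1,y_i)\ge\frac I{|\tau|}U^\tau(1)\ge\alpha\ell-C.$$

This proves (b). ∎

### D.3. Proof of part (c)

Let $\mathcal Y=[\sqrt{q_-},\sqrt{q_+}]$ and $\epsilon=n^{-1/2}$. For a small fixed $\delta>0$, let $\mathcal Y'$ be $\mathcal Y$ with a piece of length $2\delta$ removed from each end. We first show that $|B|\le5\epsilon$ on $\mathcal Y'$ for large $n$.

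Since $|B|\le1$ on the disc $|y-1|<1$, a Taylor polynomial $P$ of degree $O(\log n)$ satisfies $|P-B|\le\epsilon$ on $\mathcal Y$. Fix $y_0\in\mathcal Y'$. Choose $k=O(\log n)$ with $(1-\delta^2)^k\le\epsilon$, and put

$$Q(y)=P(y)\{1-(y-y_0)^2\}^k,\qquad Q^*=\max_{\mathcal Y}|Q|.$$

At points of $\mathcal Y$ with $|y-y_0|\ge\delta$ we have $|Q|\le2\epsilon$. By (5), the same bound holds at every $y_i\in\mathcal Y$.

If $Q^*>2\epsilon$, the maximum is attained within $\delta$ of $y_0$, and hence at least $\delta$ from the ends of $\mathcal Y$. Bernstein's inequality for polynomials gives $|Q'|\le C_\delta Q^*\log n$ within $\delta/2$ of the maximizer. Some $y_i$ lies within $o(1/\log n)$ of the maximizer, so $Q^*/2\le|Q(y_i)|\le2\epsilon$. In either case $Q^*\le4\epsilon$, and so $|B(y_0)|\le5\epsilon$.

Let $\tau'$ be the measure of Lemma D.1 for $\mathcal Y'$. The function $\log|B|-U^{\tau'}\log(5\epsilon)$ is subharmonic on the right half-plane with $\mathcal Y'$ removed. It is at most zero on the boundary, including at infinity. By the maximum principle,

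$$\Omega_n=B(1)\le(5\epsilon)^{U^{\tau'}(1)}.$$

Finally, $U^{\tau'}(1)\to\alpha(q_-,q_+)$ as $\delta\to0$, because $\alpha$ is continuous. All these bounds depend on the design only through its largest gap. ∎

## Appendix E. Proof of Theorem 2.4

Write $L=\log n$.

*Lower bound.* Use Appendix B with $a=e^{-\eta_{g1}}$ and $t_i=e^{-z_i^T\gamma}$, and express $\pi_0$ as a density in $(\lambda,a)$. Let $\mathcal C$ be a fixed circle in the open left half-plane that encloses every point $-1/t_i$ at a distance bounded away from zero.

Apply Lemma B.2 on $[1,L^2]$ with

$$B(y)=\Big(\frac{Ly-1}{Ly+1}\Big)^k,\qquad k=\lceil C_2L\rceil.$$

On $\mathcal C$, $Ly(\omega)$ converges uniformly to $\sqrt{1-\omega}$, which stays in a compact subset of the open right half-plane. So $|H|\le1/n$ on $\mathcal C$ if the constant $C_2$ is large enough. Also $B(1)\to e^{-2C_2}$, so $c\le\int h\le L^2$.

Let $\psi(\lambda)=\operatorname{sign}(\lambda-3/2)$ on $[1,2]$, and take $\chi=s\,\psi h$ with

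$$s=\zeta\min_{[1,2]\times[1,L^2]}\pi_0=\exp\{-(2+o(1))(\log L)^2/\sigma_\eta^2\}.$$

Then $|\chi|\le\zeta\pi_0$, $\int\chi=0$ and $\int\lambda\chi\ge cs$.

For fixed data and fixed $\lambda$, the function $\Phi(a)=\mathcal L(\mu^0+\lambda\xi(a))$ is analytic away from the points $-1/t_i$, including at infinity. Cauchy's formula for the exterior of $\mathcal C$ gives

$$\int\Phi(a)h(a)\,da=\Phi(\infty)\int h-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Phi(\omega)H(\omega)\,d\omega.$$

By (8), (9) and $\nu=O(1)$, the contour term has norm at most $C/n$. Since $\int\psi=0$, (8) and (10) give

$$\Big\|\int\psi(\lambda)\Phi(\infty)\,d\lambda\Big\|\le\sum_{l\ge1}2^l\|A_l(\xi(\infty))\|\le C\sqrt{n/N}.$$

Hence $\sum_g\|\Delta_g\|^2\le Cs^2(L^4n^2/N+1/n)\to0$. Lemma B.1 gives $R_n^\zeta\ge cs-Cn^{-1/2}$, which is the stated bound.

*Upper bound.* Define $D$ by $e^{D/2}=L/(\log L)^3$. We use the weights (2) with the artificial floor $\eta_0=-D$. Then $y_i\asymp e^{-D/2}$, and $q_i\le1/2$ for large $n$.

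Let $k=\lfloor c_1L\rfloor$ for a small constant $c_1$, and divide the interval in the theorem into $2k$ equal pieces. Each piece contains a value $z_i^T\gamma$. Form $S$ by taking one stratum from every second piece, and number these strata in increasing order.

We have $|y_i-y_l|/(y_i+y_l)=\tanh(|\log y_i-\log y_l|/2)$. The derivative of $\log y_i$ with respect to $z_i^T\gamma$ is $(1-q_i)/2\ge1/4$. Therefore

$$|B_i|\ge\prod_{l\ne i}\frac{c\,|i-l|}k\ge\Big(\frac c{2k}\Big)^{k-1}(k-1)!\ge e^{-Ck},$$

where $C$ does not depend on $c_1$. For small $c_1$, Lemma 2.1 then allows $\bar w=n^{1/4}$. Moreover,

$$B(1)\le\exp\Big(-2\sum_{i\in S}y_i\Big)\le e^{-c(\log L)^3}.$$

So Lemma 2.1 also gives $r(\eta)\le2e^{-c(\log L)^3}+\mathbf 1\{\eta<-D\}$.

Average the bound of Lemma A.1 over $\pi\le2\pi_0$. Under $\pi_0$ the two area effects are independent and $\lambda_{g1}$ has a finite second moment. Hence

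$$R_n^\zeta\le C\big\{e^{-c(\log L)^3}+\mathbb P_{\pi_0}(\eta_{g1}<-D)+In^{-1/4}\big\}.$$

Since $D\sim2\log L$, the middle term is $\exp\{-(2+o(1))(\log L)^2/\sigma_\eta^2\}$, and it dominates the other two. ∎
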